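\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ks}{\mathsf K}\newcommand{\Ns}{\mathsf N}
\newcommand{\Ms}{\mathsf M}\newcommand{\ms}{\mathsf m}
\newcommand{\Ls}{\mathsf L}\newcommand{\Ts}{\mathsf T}
\newcommand{\qs}{\mathsf q}\newcommand{\Nr}{\mathsf N_{\mathrm r}}
\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}\newcommand{\Wb}{\overline{\mathcal W}}
\newcommand{\Af}{\mathfrak A}\newcommand{\Bf}{\mathfrak B}
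\newcommand{\FF}{\mathbb F}\newcommand{\Zb}{\mathbf Z}
\newcommand{\one}{\mathbf 1}\newcommand{\gs}{g_{\Sigma}}
\newcommand{\eseq}{\eta_{\mathrm{seq}}}
\DeclareMathOperator{\rk}{rank}\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Exponential Gaps in the Source Key Size of Secure Gradient Coding with a Fixed Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure gradient coding, $\Ns$ servers share a source key and each holds some of $\Ks$ datasets. A user must obtain the sum of the gradients from any $\Nr$ servers and learn nothing else. When each dataset is stored $\Ms=\Ns-\Nr+\ms$ times, the optimal communication cost is $\Nr/\ms$. For a fixed data assignment, the known converse bound on the key size at this cost is obtained from an ordered sequence of servers. We show that this bound can be exponentially loose, and that so can every bound that ignores the field. For each $\ms\ge1$ we construct two families of balanced assignments with $\Ks=\Ns=2\Ms$. In the first, the sequence bound is below $2\log_2(\Ns/\ms)$, while the optimal key size is exactly $\Ns/(2\ms)$, the most that any assignment needs. Adding $O(\ms\log^3(\Ns/\ms))$ to the communication cost lowers this key size to $O(\log^2(\Ns/\ms))$. In the second family, which is built for a given prime $p$, the optimal key size at optimal communication cost is $O(\log(\Ns/\ms))$ over the finite fields of characteristic $p$ and $\Omega(\Ns/\ms)$ over all other finite fields. Our converse bounds hold for every gradient length and for all zero-error, perfectly secure schemes, linear or not.
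\end{abstract}

\section{Introduction}
Gradient coding~\cite{tandon} replicates datasets so that a user can compute a sum of gradients without waiting for the slowest servers. If each dataset is stored at $\Ms=\Ns-\Nr+\ms$ of the $\Ns$ servers and any $\Nr$ answers must suffice, linear schemes achieve communication cost $\Nr/\ms$ and no less. This is true however the copies are placed~\cite{ye,jahani}.

Wan, Sun, Ji and Caire~\cite{wan} added the requirement of secure aggregation~\cite{bonawitz}, namely that the user learns only the sum. They showed that a key shared by the servers provides this at no extra communication, and they studied the size of the key for $\ms=1$. Zhou, Huang, Wan and Qiu~\cite{zhou} took up general $\ms$. The converse bounds of both papers come from one statement about a fixed assignment. If $\ell$ servers can be ordered so that each holds a dataset held by fewer than $\ms$ of its predecessors, then the key size is at least $\ell/\ms-1$. We call this the \emph{sequence bound}. It is tight for the cyclic and the fractional repetition assignments. Later work on arbitrary assignments has focused on the communication cost, with groupwise keys~\cite{you} or with relays~\cite{zhang}. In this paper we ask how much the sequence bound can be improved.

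For $\ms=1$, the longest such sequence gives the triangle number of the assignment matrix, a standard lower bound on the minimum rank of a zero-nonzero pattern~\cite{deaett}. Counting zero patterns~\cite{ronyai} shows that a random pattern has linear minimum rank, although its triangle number is logarithmic. That argument concerns scalar linear codes, and its conclusion disappears as the gradient length grows.

The characteristic of the field is known to matter in other coding problems. Examples are network coding~\cite{dfz}, scalar index coding~\cite{lubetzky} and linear secret sharing~\cite{beimel,pitassi}; see also~\cite{khazaei} for multilinear secret sharing. Closest to our approach, Blasiak, Kleinberg and Lubetzky~\cite{bkl} amplified the Fano obstruction to a ratio $n^{\epsilon}$ for vector linear index codes with $n$ messages. Those are bounds on linear codes. We use a different amplification, which reaches the ratio $\Ns/\log\Ns$ and applies to all secure gradient codes of optimal communication cost.

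\paragraph*{Main Contributions}
For each $\ms$ we give explicit balanced assignments with $\Ks=\Ns=2\Ms$ and the following properties, stated here for constant $\ms$.
\begin{itemize}
\item The optimal key size is exactly $\Nr/\ms-1=\Theta(\Ns)$, while the sequence bound is $O(\log\Ns)$. This determines the worst-case ratio between the two up to a logarithmic factor.
\item For the same assignments, $O(\log^3\Ns)$ additional communication reduces the key size to $O(\log^2\Ns)$. At least $\Omega(\log\Ns)$ is needed for such a reduction.
\item For a second family, the optimal key size is $O(\log\Ns)$ in one prescribed characteristic and $\Theta(\Ns)$ in every other.
\end{itemize}
The converses start from a fact familiar in ideal secret sharing~\cite{brickell}. When the messages have minimum length, the sum and the messages of the servers that lack one dataset determine all messages. A single well-placed dataset can then force two copies of a subproblem to contribute independent information. This doubles the key, while the sequence bound grows only linearly with the number of doublings.

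\paragraph*{Notation Convention}
System parameters are in sans-serif type, sets of servers in calligraphic type, and lists of such sets in Fraktur type. We write $[n]=\{1,\ldots,n\}$. The indicator vector of a set $\Sc$ is $\one_{\Sc}$, and $\one\{\cdot\}$ is $1$ if its argument holds and $0$ otherwise. Entropies are in $\qs$-ary units.

\section{System Model}
We use the model of~\cite{wan,zhou}. The gradients $g_1,\ldots,g_{\Ks}$ are independent and uniform over $\FF_{\qs}^{\Ls}$, and $\gs$ is their sum. The key $Q=(Q_1,\ldots,Q_{\Ns})$ is discrete and independent of the gradients. The source key size is $\eta=H(Q)/\Ls$.

{\it Data assignment phase.}
Server $n$ receives the key $Q_n$ and the datasets indexed by $\Zc_n\subseteq[\Ks]$. Every dataset goes to $\Ms=\Ns-\Nr+\ms$ servers. We call $\Zb=(\Zc_1,\ldots,\Zc_{\Ns})$ \emph{balanced} if $\Ks=\Ns$ and $|\Zc_n|=\Ms$ for all $n$.

{\it Computing phase.}
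Server $n$ sends $X_n\in\FF_{\qs}^{\Ts_n}$, an arbitrary function of $Q_n$ and $(g_k:k\in\Zc_n)$. We write $X_{\Ac}=(X_n:n\in\Ac)$.

{\it Decoding phase.}
Correctness and security mean that
\begin{gather}
H(\gs|X_{\Ac})=0\quad\text{whenever }|\Ac|=\Nr,\\
I(g_1,\ldots,g_{\Ks};X_{[\Ns]}|\gs)=0.\label{eq:sec}
\end{gather}
The communication cost is $\mathsf R=\max_{|\Ac|=\Nr}\sum_{n\in\Ac}\Ts_n/\Ls$.

Let $\eta_{\qs}(\Zb,\Delta)$ be the infimum of $\eta$ over all $\Ls$ and all schemes for $\Zb$ with $\mathsf R\le\Nr/\ms+\Delta$. The \emph{optimal key size} of $\Zb$ is $\eta_{\qs}(\Zb)=\eta_{\qs}(\Zb,0)$.

A sequence of distinct servers is \emph{admissible} if each of them holds a dataset held by at most $\ms-1$ earlier ones. With $\ell$ the greatest length of an admissible sequence, put $\eseq(\Zb)=\ell/\ms-1$. The known bounds are as follows.

\begin{thm}[\cite{zhou,wan,jahani}]\label{thm:known}
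A linear scheme with all $\Ts_n=\Ls/\ms$ has $\eta\ge\eseq(\Zb)$. For balanced $\Zb$ we have $\eseq(\Zb)\ge\Ns/\Ms-1$. For all $\Zb$ and $\qs$ we have $\eta_{\qs}(\Zb)\le\Nr/\ms-1$.
\end{thm}
We recall the arguments for the last two claims, which are the ones we use. A maximal admissible sequence covers every dataset $\ms$ times, so $\ell\Ms\ge\ms\Ns$. For the upper bound, view $g_k$ as $\ms$ symbols of an extension field with distinct elements $\alpha_1,\ldots,\alpha_{\Ns}$. Let $f_k$ be the polynomial of degree below $\Nr$ whose top $\ms$ coefficients are $g_k$ and which vanishes at $\alpha_n$ whenever $k\notin\Zc_n$. Server $n$ sends $f_0(\alpha_n)+\sum_kf_k(\alpha_n)$, where the key $f_0$ is a uniform polynomial of degree below $\Nr-\ms$.

\section{Main Results}
Our first result gives assignments that need the largest possible key although all their admissible sequences are short.

\begin{thm}\label{thm:gap}
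For all $\ms\ge1$ and $h\ge2$ there is a balanced assignment $\Zb_h$ with $\Ns=2\Ms=2\ms(2^h-1)$ such that, for every $\qs$,
\begin{align}
\eseq(\Zb_h)&\le 2h-1,\label{eq:seq}\\
\eta_{\qs}(\Zb_h)&=2^h-1=\Nr/\ms-1.\label{eq:exact}
\end{align}
\end{thm}

\begin{rem}[The worst-case ratio]
By Theorem~\ref{thm:known}, $\eta_{\qs}(\Zb)/\eseq(\Zb)\le\Ms/\ms$ for every balanced $\Zb$ with $\Ms<\Ns$. The assignment $\Zb_h$ comes within a factor $2\log_2(\Ms/\ms+1)$ of this limit.
\end{rem}

The optimal communication cost for $\Zb_h$ is $2^h$. The next result shows that, for fixed $\ms$, a vanishing relative increase in this cost reduces the key exponentially.

\begin{thm}\label{thm:trade}
For the same assignments, every $\qs$, and every integer $0\le\Delta\le h$,
\begin{align}
\eta_{\qs}(\Zb_h,\Delta)&\ge2^{h-\Delta}+\Delta-1,\label{eq:tradelow}\\
\eta_{\qs}(\Zb_h,9\ms h^3)&\le\tfrac32h^2.\label{eq:tradeup}
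\end{align}
\end{thm}
Section~\ref{sub:one} defines $\Zb_h$ and proves~\eqref{eq:seq} and~\eqref{eq:tradeup}. Appendix~\ref{app:one} proves~\eqref{eq:tradelow}. Its case $\Delta=0$ and Theorem~\ref{thm:known} give~\eqref{eq:exact}.

One might hope to replace $\eseq$ by a better combinatorial parameter of the assignment. Our last result shows that no such parameter approximates the optimal key size over all fields.

\begin{thm}\label{thm:char}
For every prime $p$ there are constants $c_1,c_2,D_0>0$ with the following property. For all integers $\ms\ge1$ and $D\ge D_0$ there is a balanced assignment $\Zb$ with $\Ns=2\Ms=2\ms D$ such that
\begin{align}
\eta_{\qs}(\Zb)&\le c_1\log D&&\text{if $\qs$ is a power of $p$},\label{eq:good}\\
\eta_{\qs}(\Zb)&\ge c_2D&&\text{for every other $\qs$}.\label{eq:bad}
\end{align}
\end{thm}
Section~\ref{sub:two} gives the assignment and a linear scheme for~\eqref{eq:good}. Appendix~\ref{app:two} proves~\eqref{eq:bad}.

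\begin{rem}[Converse bounds that ignore the field]
Take any lower bound on $\eta_{\qs}(\Zb)$ that does not depend on $\qs$ and holds for all large $\qs$. On these assignments it is at most $c_1\log D$. It is therefore loose by a factor $\Omega(D/\log D)$ in every characteristic other than $p$. This applies to any bound derived from Shannon or non-Shannon inequalities without using the characteristic.
\end{rem}

\begin{rem}[Scope]
These theorems concern a fixed assignment, as does \cite[Theorem~2]{zhou}. They do not address the minimum over assignments, which for $\Ns=2\Ms$ is attained by fractional repetition. We do not know whether the logarithmic loss in the two ratios above can be removed.
\end{rem}

For a numerical comparison, let $\ms=1$. With $14$ servers ($h=3$), the optimal key size is $7$ and the sequence bound is at most $5$. For $h=20$ these numbers are $1{,}048{,}575$ and $39$, and $7\%$ more communication brings the key size to at most $600$.

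\section{Assignments and Achievable Schemes}
We describe a dataset by the set of servers that do \emph{not} hold it. A \emph{$d$-family} $(\Ec,\Bf)$ is a list $\Bf$ of $d$-subsets of a set $\Ec$ with $|\Ec|>d$. Repetitions are allowed. The family is \emph{even} if $|\Ec|=|\Bf|=2d$ and every element lies in exactly $d$ members.

An even family defines an assignment $\Zb(\Bf)$. There are $\ms$ servers of type $n$ for each $n\in\Ec$, and $\ms$ datasets of type $\Bc$ for each member $\Bc$. A server of type $n$ holds the datasets of type $\Bc$ exactly when $n\notin\Bc$. This assignment is balanced, with $\Ns=2\Ms=2\ms d$ and $\Nr=\ms(d+1)$.

\subsection{From Subspaces to Secure Schemes}
An \emph{arrangement of rank $r$} for a $d$-family, over a finite field $\FF$, consists of:
\begin{itemize}
\item an $r$-dimensional space $C$, a linear form $\sigma$ on $C$, and a vector $c_{\Bc}$ with $\sigma(c_{\Bc})=1$ for each member $\Bc$;
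\item subspaces $P_n\subseteq C$ with $c_{\Bc}\in P_n$ whenever $n\in\Bc$;
\item a division of $\Ec$ into \emph{short} and \emph{long} elements, and a linear map $\pi$ on $C$ whose kernel lies in $\ker\sigma$ and in $P_n$ for each short $n$.
\end{itemize}
Write $P_{\Sc}=\bigcap_{n\in\Sc}P_n$ and $P_\emptyset=C$. We require, for all $\Sc\subseteq\Ec$,
\begin{equation}
P_{\Sc}\not\subseteq\ker\sigma\ \Longrightarrow\ \dim\pi(P_{\Sc})+|\Sc|\le d+1.\label{eq:arr}
\end{equation}
The arrangement is \emph{plain} if all elements are short and $\pi$ is the identity.

\begin{lem}\label{lem:scheme}
Suppose that an even family has an arrangement of rank $r$ in the characteristic of $\FF_{\qs}$. Then $\eta_{\qs}(\Zb(\Bf),\Delta)\le r-1$ for $\Delta=\ms\sum_{n\text{ long}}\codim P_n$.
\end{lem}
\begin{proof}
Extending scalars preserves~\eqref{eq:arr}. We may thus assume that $\FF\supseteq\FF_{\qs}$ and $|\FF|>4^{\Ns}+1$. Choose $\Ls$ so that each gradient is a vector in $\FF^{\ms}$. We apply $\sigma$ and $\pi$ to $C^{\ms}$ componentwise.

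{\it Computing phase.}
As in~\cite{wan}, we mask everything except the sum. Let $U$ be uniform on $(\ker\sigma)^{\ms}$, and put
\[
V=U+\sum_k(g_{k,1}c_k,\ldots,g_{k,\ms}c_k)\in C^{\ms},
\]
where $c_k=c_{\Bc}$ if dataset $k$ has type $\Bc$. Given the gradients, $V$ is uniform on $\{v:\sigma(v)=\gs\}$. Hence any messages that are functions of $V$ satisfy~\eqref{eq:sec}. The key size is at most $H(U)/\Ls=r-1$.

A server of long type $n$ sends $V$ modulo $P_n^{\ms}$. A server of short type $n$ sends $\varphi(V)$, where the linear form $\varphi$ vanishes on $P_n^{\ms}$. In both cases the datasets that the server lacks do not affect its message, and $\mathsf R\le\Nr/\ms+\Delta$. We choose the forms independently and uniformly, and show that some choice works.

{\it Decoding phase.}
A set $\Ac$ of $\ms(d+1)$ servers fails to determine $\sigma(V)$ only if all their maps vanish at some $v$ with $\sigma(v)\ne0$. For such a $v$, let $\Sc=\{n:v\in P_n^{\ms}\}$ and $u=\dim\pi(P_{\Sc})$. By~\eqref{eq:arr}, at least $\ms(d+1-|\Sc|)\ge\ms u$ servers of $\Ac$ have a type $n\notin\Sc$. These types are short, because their maps vanish at $v$. Their forms factor through $\pi$, and $\pi(v)\notin\pi(P_n)^{\ms}$.

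Fix $\Ac$ and $\Sc$. Up to scaling, the nonzero vector $\pi(v)$ has fewer than $|\FF|^{\ms u}/(|\FF|-1)$ possible values. For each value, all these forms vanish with probability at most $|\FF|^{-\ms u}$. There are at most $4^{\Ns}$ pairs $(\Ac,\Sc)$, so the failure probability is less than one.
\end{proof}

\subsection{Scheme 1 for Theorems~\ref{thm:gap} and~\ref{thm:trade}}\label{sub:one}
{\it Data assignment phase.}
Let $\Af_1=(\{1\},\{2\})$ on the ground set $\{1,2\}$. Suppose that $\Af_i$ is an even $d$-family on $\Ec$, closed under complementation, with $d=2^i-1$. Take new disjoint sets $\Yc_0,\Yc_1$ of size $d+1$, and an element $y\in\Yc_1$. Put
\[
\Yc=\Yc_0\cup\Yc_1,\qquad\Wc=\Yc\setminus\{y\},\qquad\Wb=\Ec\cup\{y\}.
\]
The family $\Af_{i+1}$ on $\Ec\cup\Yc$ consists of
\begin{equation}
\Bc\cup\Yc_0,\ \ \Bc\cup\Yc_1\ \ (\Bc\in\Af_i),\qquad\Wc,\qquad\Wb.\label{eq:rec}
\end{equation}
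It has $4d+2$ members of size $d'=2d+1$ and is closed under complementation, so it is even. We set $\Zb_h=\Zb(\Af_h)$.

\begin{example}
With $\Yc_0=\{3,4\}$, $\Yc_1=\{5,6\}$ and $y=6$, the members of $\Af_2$ are $134$, $234$, $156$, $256$, $345$ and $126$.
\end{example}

{\it Proof of~\eqref{eq:seq}.}
We claim that the indicator vectors of the members of $\Af_i$ span at most $2i$ dimensions over $\mathbb Q$. This holds for $i=1$. In~\eqref{eq:rec}, $\one_{\Bc\cup\Yc_0}$ is the image of $\one_{\Bc}$ under the linear map $v\mapsto v+(\sum_nv_n/d)\one_{\Yc_0}$. Adjoining $\one_{\Yc_1}-\one_{\Yc_0}$ gives all the $\one_{\Bc\cup\Yc_1}$, and hence the all-one vector. Adjoining $\one_{\Wc}$ then gives $\one_{\Wb}$ too. This proves the claim.

By closure under complementation, the vectors $a_s=\one_{\Zc_s}$, $s\in[\Ns]$, also span at most $2h$ dimensions. Let $u_s=(1,s,\ldots,s^{\ms-1})$. Any $\ms$ of the $u_s$ are independent. Along an admissible sequence, each $a_s\otimes u_s$ is independent of the earlier ones, as one sees in the block of a dataset held by $s$ and by at most $\ms-1$ earlier servers. The sequence therefore has length at most $2h\ms$.\hfill$\square$

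{\it Proof of~\eqref{eq:tradeup}.}
Over any finite field, and for each $i\ge2$, we build an arrangement for $\Af_i$ with $\rho:=\dim\pi(C)=3i-5$ and
\begin{equation}
\dim\pi(P_{\Sc})\le|\Ec\setminus\Sc|\quad\text{for all }\Sc\subseteq\Ec.\label{eq:inv}
\end{equation}
For $i=2$, let the $c_{\Bc}$ be a basis of $\FF^6$ and let $P_n=\spn\{c_{\Bc}:n\in\Bc\}$. Take $\pi=\sigma$ and make all six elements long. Then $P_{\Sc}=0$ unless $\Sc$ lies in a member, which gives~\eqref{eq:arr} and~\eqref{eq:inv}.

For the step~\eqref{eq:rec}, regard $\sigma$ as a form on $\pi(C)$ as well. Let $C'=C\oplus\pi(C)\oplus\FF^2$, with elements $(c,z,\alpha,\beta)$, and put
\[
\sigma'=\sigma(c)+\alpha+\beta,\qquad\pi'=(\pi(c),\sigma(z),\alpha,\beta).
\]
The four kinds of members in~\eqref{eq:rec} receive, in order, the vectors
\[
(c_{\Bc},0,0,0),\ \ (c_{\Bc},\pi(c_{\Bc}),0,0),\ \ (0,0,1,0),\ \ (0,0,0,1).
\]
Since $\rho\le d$, we can make $\rho$ elements of $\Yc_0$ and $\rho$ elements of $\Yc_1\setminus\{y\}$ long. The other new elements are short, and the elements of $\Ec$ keep their status. The subspaces are
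\[
\begin{array}{l|l}
n&\text{equations of }P'_n\\\hline
n\in\Ec&c\in P_n,\ \alpha=0\\
n\in\Yc_0\text{, short}&\sigma(z)=0,\ \beta=0\\
n\in\Yc_0\text{, long}&z=0,\ \beta=0\\
n\in\Yc_1\setminus\{y\}\text{, short}&\sigma(z)=\sigma(c),\ \beta=0\\
n\in\Yc_1\setminus\{y\}\text{, long}&z=\pi(c),\ \beta=0\\
n=y&\sigma(z)=\sigma(c),\ \alpha=0
\end{array}
\]
The containments required of an arrangement can be read from the table, and so can the inequality
\begin{multline}
\dim\pi'(P'_{\Sc})\le\dim\pi(P_{\Sc\cap\Ec})+\one\{\Sc\cap\Yc=\emptyset\}\\
+\one\{\Sc\subseteq\Wc\}+\one\{\Sc\subseteq\Wb\}.\label{eq:dim}
\end{multline}
If $\Sc$ meets $\Wc$, the three indicators sum to at most $\one\{y\notin\Sc\}$. Otherwise $|\Yc\setminus\Sc|\ge3$. In both cases their sum is at most $|\Yc\setminus\Sc|$, so~\eqref{eq:inv} is preserved. To check~\eqref{eq:arr}, suppose that $P'_{\Sc}\not\subseteq\ker\sigma'$.
\begin{itemize}
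\item {\it Case 1: $\Sc$ meets both $\Wc$ and $\Wb$.} Then $\alpha=\beta=0$ on $P'_{\Sc}$, so some element of $P'_{\Sc}$ has $\sigma(c)\ne0$. Hence $\Sc$ meets only one of $\Yc_0,\Yc_1$, and~\eqref{eq:arr} applies to $\Sc\cap\Ec$. By~\eqref{eq:dim}, $\dim\pi'(P'_{\Sc})+|\Sc|\le2(d+1)=d'+1$.
\item {\it Case 2: $\emptyset\ne\Sc\subseteq\Wb$.} By~\eqref{eq:inv} and~\eqref{eq:dim}, the dimension is at most $|\Wb\setminus\Sc|+1=d'+1-|\Sc|$.
\item {\it Case 3: $\emptyset\ne\Sc\subseteq\Wc$.} If $\Sc$ contains long elements of both $\Yc_0$ and $\Yc_1$, then $z=\pi(c)=0$ and $\beta=0$, so the dimension is $1$. Otherwise $|\Sc|\le d'-\rho$, and the dimension is at most $\rho+1$.
\item {\it Case 4: $\Sc=\emptyset$.} The dimension is $\rho+3\le d'+1$.
\end{itemize}
The step from $i$ to $i+1$ raises the rank by $3i-3$. It creates $6i-10$ long elements of codimension $3i-4$, and it raises each old codimension by one. For $\Af_h$ the rank is thus $6+\frac32(h-1)(h-2)\le\frac32h^2$. There are at most $3h^2$ long elements, each of codimension at most $3h$. Lemma~\ref{lem:scheme} now gives~\eqref{eq:tradeup}.\hfill$\square$

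\subsection{Scheme 2 for Theorem~\ref{thm:char}}\label{sub:two}
Here all arrangements are plain, so Lemma~\ref{lem:scheme} applies with $\Delta=0$. Call an element \emph{free} if it lies in no member of the family. We use three operations.

\begin{lem}\label{lem:ops}
Let the $d$-family $(\Ec,\Bf)$ have a plain arrangement of rank $r$. Each family below has a plain arrangement over the same field, of the stated rank.
\begin{enumerate}
\item[(a)] Rank $r$: repeat members, add free elements, or add the same new elements to every member.
\item[(b)] Rank $r+1$: replace each $\Bc$ by $\Bc\cup\Yc_0$ and $\Bc\cup\Yc_1$, where $\Yc_0,\Yc_1$ are new disjoint nonempty sets of equal size.
\item[(c)] Rank $r+J$: add $d$-sets $\Rc_1,\ldots,\Rc_J\subseteq\Ec$, provided that each contains at least $r+J-1$ free elements and that $|\Rc_j\setminus\Rc_i|\ge r+J-1$ for $i\ne j$.
\end{enumerate}
\end{lem}
\begin{proof}
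(a) Repeated members share a vector. Free elements get $P_n=0$, and elements added to every member get $P_n=C$.

(b) Use $C\oplus\FF$ with $\sigma'(c,z)=\sigma(c)$, and give $\Bc\cup\Yc_b$ the vector $(c_{\Bc},b)$. Let $P'_n=P_n\oplus\FF$ for $n\in\Ec$, and $P'_n=\{z=b\sigma(c)\}$ for $n\in\Yc_b$. If $P'_{\Sc}\not\subseteq\ker\sigma'$, then $\Sc$ meets at most one $\Yc_b$, and~\eqref{eq:arr} applies to $\Sc\cap\Ec$. The dimension of $P'_{\Sc}$ is $\dim P_{\Sc\cap\Ec}$ if $\Sc$ meets some $\Yc_b$, and is one more otherwise. Either way, $\dim P'_{\Sc}+|\Sc|\le d+1+|\Yc_0|$.

(c) We may take $P_n=0$ for free $n$. Use $C\oplus\FF^J$, give $\Rc_j$ the new unit vector $e_j$, and extend $\sigma$ by $\sigma(e_j)=1$. Let $P'_n=P_n\oplus\spn\{e_j:n\in\Rc_j\}$. Then
\[
P'_{\Sc}=P_{\Sc}\oplus\spn\{e_j:\Sc\subseteq\Rc_j\},
\]
so only the sets $\Sc\subseteq\Rc_j$ need checking. If $|\Rc_j\setminus\Sc|\ge r+J-1$, then~\eqref{eq:arr} follows from $\dim P'_{\Sc}\le r+J$. Otherwise $\Sc$ contains a free element and lies in no other $\Rc_i$, so $\dim P'_{\Sc}=1$.
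\end{proof}

{\it Data assignment phase.}
The construction has three steps. Implied constants depend only on $p$.

{\it Step 1: the initial family.}
Let $\nu=p+1$. We start from the classical generalization of the Fano configuration~\cite{lazarson}. Its vectors in $\FF_p^{\nu}$ are the unit vectors $a_1,\ldots,a_\nu$, their sum $w$, and $b_i=w-a_i$ for $i\in[\nu]$. We use the linear forms
\[
x_j,\qquad x_j-x_l\ \ (j<l),\qquad f=x_1+\cdots+x_\nu.
\]
Note that $f(b_i)=p=0$. Take the direct sum of $10\nu^2$ copies, with each form extended by zero to the other copies. Its dimension is $r_0=10\nu^3$. Let $d_0$ be the total number of forms plus $r_0+4$.

For each vector $v$, let $\Bc_v$ consist of the forms that vanish at $v$, padded to size $d_0$ with elements private to $v$. These sets make up $\Bf_0$. The ground set $\Ec_0$ consists of all forms and all private elements.

This family has a plain arrangement of rank $r_0$ over a large field $\FF$ of characteristic $p$. Let $C=\FF^{r_0}$, choose $\sigma$ nonzero at every $v$, and give $\Bc_v$ the vector $v/\sigma(v)$. A form gets its kernel, and an element private to $v$ gets $\spn\{v\}$. If $\Sc$ has no private element, \eqref{eq:arr} holds by the choice of $d_0$. Suppose that it has an element private to $v$ and that $P_{\Sc}\ne0$. Then $P_{\Sc}=\spn\{v\}$. No two of the vectors are parallel, so $\Sc\subseteq\Bc_v$, and~\eqref{eq:arr} holds again.

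{\it Step 2: doubling.}
Let $r_i=r_0+2i$. Given the $d_i$-family $(\Ec_i,\Bf_i)$, take new disjoint sets $\Yc^{i+1}_0,\Yc^{i+1}_1$ of size $d_i-r_i-1$ and $\Tc^{i+1}$ of size $r_i+1$. Let $\Wc_{i+1}$ be the union of these three sets, and let $\Ec_{i+1}=\Ec_i\cup\Wc_{i+1}$. The members of $\Bf_{i+1}$ are
\begin{equation}
\Bc\cup\Yc^{i+1}_0,\ \ \Bc\cup\Yc^{i+1}_1\ \ (\Bc\in\Bf_i),\qquad\Wc_{i+1}.\label{eq:rec2}
\end{equation}
They all have size $d_{i+1}=2d_i-r_i-1$. By induction, $d_i-r_i-3=2^i(d_0-r_0-3)>0$. Thus the new sets are nonempty, and $d_i$, $|\Ec_i|$ and $|\Bf_i|$ are all $\Theta(2^i)$.

Apply Lemma~\ref{lem:ops}(b), add $\Tc^{i+1}$ as free elements, and apply (c) with $J=1$. This gives $\Bf_{i+1}$ a plain arrangement of rank $r_{i+1}$.

{\it Step 3: balancing.}
Let $h$ be the largest integer with $2(d_h+|\Ec_h|+|\Bf_h|)\le D$. Then $2^h=\Theta(D)$. Each member of $\Bf_h$ has the form
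\[
\Vc\cup\Yc^{j+1}_{\epsilon_{j+1}}\cup\cdots\cup\Yc^h_{\epsilon_h},
\]
where either $j=0$ and $\Vc\in\Bf_0$, or $j\ge1$ and $\Vc=\Wc_j$. For each $\Vc$, every string of bits $\epsilon_{j+1},\ldots,\epsilon_h$ occurs once. Form a list $\Bf^*$ by replacing all the bits of each string by its last bit. Every element lies in as many members of $\Bf^*$ as of $\Bf_h$. However, $\Bf^*$ has only $s\le2(|\Bf_0|+h)$ distinct members.

Take new disjoint sets $\Gc,\Fc_0,\Fc_1,\Yc_0,\Yc_1$ with
\[
|\Gc|=|\Ec_h|,\quad|\Fc_b|=d_h,\quad|\Yc_b|=x:=D-d_h-|\Ec_h|.
\]
The ground set now has $2D$ elements, and $x\ge D/2$. Put $\Fc=\Fc_0\cup\Fc_1$, and identify $\Yc=\Yc_0\cup\Yc_1$ with the integers modulo $2x$. To the $j$th distinct member $\Bc$ of $\Bf^*$, $0\le j<s$, attach the cyclic interval $\Uc_{\Bc}\subseteq\Yc$ of length $x$ that starts at $j\lfloor x/s\rfloor$. The final family $\Bf$ consists of:
\begin{enumerate}
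\item $\Bc\cup\Gc\cup\Yc_0$ and $\Bc\cup\Gc\cup\Yc_1$, for each $\Bc\in\Bf_h$;
\item $(\Ec_h\setminus\Bc)\cup\Fc\cup\Uc_{\Bc}$ and $(\Ec_h\setminus\Bc)\cup\Fc\cup(\Yc\setminus\Uc_{\Bc})$, for each $\Bc\in\Bf^*$, counted with multiplicity;
\item $D-2|\Bf_h|$ copies each of $\Ec_h\cup\Fc_0\cup\Yc_0$ and of its complement $\Gc\cup\Fc_1\cup\Yc_1$.
\end{enumerate}
These are $2D$ sets of size $D$. Every element lies in $2|\Bf_h|$ sets of the first two kinds and in half of the sets of the third kind. Hence $\Bf$ is even, and we take $\Zb=\Zb(\Bf)$.

{\it Proof of~\eqref{eq:good}.}
By Lemma~\ref{lem:ops}(a) and (b), the sets of the first kind have a plain arrangement of rank $r_h+1$. The elements of $\Fc$ are free in that family. There are $J=2s+2$ distinct sets of the other two kinds. Each contains at least $d_h$ free elements. Any two of them have a set difference of size at least $\min\{d_h,\lfloor x/s\rfloor\}=\Omega(D/\log D)$.

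Since $r_h+J=O(\log D)$, Lemma~\ref{lem:ops}(c) applies for all large $D$. Therefore $\Bf$ has a plain arrangement of rank $O(\log D)$ in characteristic $p$. Lemma~\ref{lem:scheme} gives~\eqref{eq:good}.\hfill$\square$

\appendices
\section{Proof of the Converse in Theorems~\ref{thm:gap} and~\ref{thm:trade}}\label{app:one}
\subsection{Removing the key}
A \emph{code} for a $d$-family $(\Ec,\Bf)$ has independent uniform inputs $g_{\Bc}\in\FF_{\qs}^{\Ls}$, one for each member. Its messages $X_n\in\FF_{\qs}^{\Ts_n}$, $n\in\Ec$, are deterministic functions of $(g_{\Bc}:n\notin\Bc)$. Any $d+1$ messages must determine the sum $\gs$ of the inputs.

Let $n\notin\Bc$. The sum is independent of $X_{\Bc}$, because $X_{\Bc}$ does not involve $g_{\Bc}$. It is determined by $(X_{\Bc},X_n)$. Thus $I(X_n;\gs|X_{\Bc})=\Ls$, and
\begin{equation}
\Ls\le H(X_n|X_{\Bc})\le\Ts_n,\quad H(X_n|X_{\Bc},\gs)\le\Ts_n-\Ls.\label{eq:basic}
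\end{equation}
We say that the code has \emph{excess at most $\Delta$} if $\sum_{n\notin\Bc}(\Ts_n-\Ls)\le\Delta\Ls$ for every member $\Bc$. In that case~\eqref{eq:basic} gives
\begin{equation}
H(X_{\Ec}|X_{\Bc},\gs)\le\Delta\Ls\quad\text{for every }\Bc\in\Bf.\label{eq:span}
\end{equation}
Let $\lambda(\Bf,\Delta)$ be the infimum of $H(X_{\Ec})/\Ls$ over all $\Ls$ and all such codes over $\FF_{\qs}$.

\begin{lem}\label{lem:key}
For an even family, $\eta_{\qs}(\Zb(\Bf),\Delta)\ge\lambda(\Bf,\Delta)-1$.
\end{lem}
\begin{proof}
Take a secure scheme with $\mathsf R\le d+1+\Delta$. As in~\cite{wan,zhou}, \eqref{eq:sec} implies
\begin{align*}
H(Q)&\ge H(X_{[\Ns]}|g_1,\ldots,g_{\Ks})=H(X_{[\Ns]}|\gs)\\
&\ge H(X_{[\Ns]})-\Ls.
\end{align*}
Fix the value of $Q$ and of all gradients except one for each member of $\Bf$. Concatenate the $\ms$ messages of each type. The result is a code for $\Bf$. By~\eqref{eq:basic}, each of its messages has length at least $\Ls$. (In particular, no scheme for $\Zb(\Bf)$ has cost below $d+1=\Nr/\ms$.) Any $d+1$ of its messages have total length at most $(d+1+\Delta)\Ls$. As $|\Ec\setminus\Bc|=d$, the excess is at most $\Delta$. Conditioning does not increase entropy, so $H(X_{[\Ns]})\ge\lambda(\Bf,\Delta)\Ls$.
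\end{proof}

\subsection{Two copies of a family}
We say that $(\Ec',\Bf')$ \emph{contains $(\Ec,\Bf)$ over $\Yc$} if $\Ec\subseteq\Ec'$, $\Yc\subseteq\Ec'\setminus\Ec$, and $(\Bc\cup\Yc:\Bc\in\Bf)$ is a sublist of $\Bf'$.

\begin{lem}\label{lem:double}
Let $X=X_{\Ec'}$ be a code for $\Bf'$ with excess at most $\Delta$. If $\Bf'$ contains $\Bf$ over $\Yc$, then
\begin{equation}
H(X|X_{\Yc})\ge\lambda(\Bf,\Delta)\Ls.\label{eq:restrict}
\end{equation}
If $\Bf'$ contains $\Bf$ over both $\Yc_0$ and $\Yc_1$, then
\begin{equation}
H(X)\ge2\lambda(\Bf,\Delta)\Ls-H(X|X_{\Yc_0\cup\Yc_1}).\label{eq:double}
\end{equation}
\end{lem}
\begin{proof}
Fix all inputs outside the sublist. This fixes $X_{\Yc}$. Any $d+1$ messages indexed by $\Ec$, together with $X_{\Yc}$, determine the sum. Hence $X_{\Ec}$ is now a code for $\Bf$. Its excess is at most $\Delta$, since the terms dropped from each defining sum are nonnegative by~\eqref{eq:basic}. Averaging over the fixed inputs proves~\eqref{eq:restrict}. For~\eqref{eq:double}, apply~\eqref{eq:restrict} twice in the identity
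\begin{multline*}
H(X|X_{\Yc_0})+H(X|X_{\Yc_1})-H(X|X_{\Yc_0\cup\Yc_1})\\
=H(X)-I(X_{\Yc_0};X_{\Yc_1}),
\end{multline*}
whose right side is at most $H(X)$.
\end{proof}

\subsection{Proof of~\eqref{eq:tradelow}}
Write $\lambda_i=\lambda(\Af_i,\Delta)$. By~\eqref{eq:basic}, $\lambda_1\ge2$. Consider a code for $\Af_{i+1}$ with excess at most $\Delta$. This family contains $\Af_i$ over $\Yc_0$ and over $\Yc_1$. We have $H(X_{\Yc_0})\ge\Ls$ by~\eqref{eq:basic}, so~\eqref{eq:restrict} gives $\lambda_{i+1}\ge\lambda_i+1$. Hence $\lambda_i\ge i+1$.

The set $\Yc_0\cup\Yc_1=\Wc\cup\{y\}$ contains the member $\Wc$ and is large enough to decode. By~\eqref{eq:span}, $H(X|X_{\Yc_0\cup\Yc_1})\le\Delta\Ls$. Then~\eqref{eq:double} gives
\[
\lambda_{i+1}-\Delta\ge2(\lambda_i-\Delta).
\]
Iterate from $i=1$ if $\Delta=0$, and from $i=\Delta$ otherwise. In both cases $\lambda_h\ge2^{h-\Delta}+\Delta$. Lemma~\ref{lem:key} completes the proof.\hfill$\square$

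\section{Proof of the Converse in Theorem~\ref{thm:char}}\label{app:two}
Let $\FF_{\qs}$ have characteristic $p'\ne p$. All codes in this appendix have excess zero, and we write $\lambda(\cdot)$ for $\lambda(\cdot,0)$. We first show that $\lambda(\Bf_0)\ge r_0+5$, and then amplify this difference.

\subsection{From an arbitrary code to a block matrix}
Take a code for $\Bf_0$, and let $t$ be the dimension of $\FF_{\qs}^{\Ls}$ over $\FF_{p'}$. Call two input tuples equivalent if they give the same $X_{\Ec_0}$. Equivalent tuples have the same sum.

Add the same vector to the input $g_{\Bc}$ in two equivalent tuples. Their values of $X_{\Bc}$ do not change, and their sums remain equal. By~\eqref{eq:span} they remain equivalent. The equivalence is therefore invariant under all translations, and its classes are the cosets of an additive subgroup. The quotient $V$ by this subgroup is an $\FF_{p'}$-space with
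\[
\dim V=t\,H(X_{\Ec_0})/\Ls.
\]

Let $\iota_{\Bc}:\FF_{\qs}^{\Ls}\to V$ send $u$ to the class of the tuple with $g_{\Bc}=u$ and all other inputs zero. Let $V_n$ be the sum of the images of $\iota_{\Bc}$ over the members that contain $n$. As a function on $V$, the message $X_n$ is invariant under translation by $V_n$.

Suppose that $n\notin\Bc$ and $\iota_{\Bc}(u)\in V_n$. The tuple just described and the zero tuple then give the same $(X_{\Bc},X_n)$. They have the same sum, so $u=0$. Thus the map $\FF_{\qs}^{\Ls}\to V/V_n$ induced by $\iota_{\Bc}$ is injective for $n\notin\Bc$. It is zero for $n\in\Bc$.

Extend scalars to an infinite field $\mathbb K$ of characteristic $p'$. For each $n$, choose a linear map $\theta_n:V\to\mathbb K^t$ that vanishes on $V_n$ and makes $\theta_n\iota_{\Bc}$ invertible for every $\Bc\not\ni n$. Such a map exists, since we need only avoid the zeros of finitely many nonzero polynomials. Let $\mathbf G$ be the matrix with $t\times t$ blocks $\mathbf G(n,v)=\theta_n\iota_{\Bc_v}$, where $n$ ranges over the forms and $v$ over the vectors of Step~1. It factors through $V$, so
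\begin{equation}
\rk\mathbf G\le t\,H(X_{\Ec_0})/\Ls.\label{eq:rankG}
\end{equation}
A block is zero if its form vanishes at its vector over $\FF_p$, and is invertible otherwise. In particular, $\mathbf G$ is block diagonal with respect to the $10\nu^2$ copies.

\subsection{The rank of one copy}
This is a quantitative form of the Fano argument, in the spirit of~\cite{dfz,bkl}. Restrict $\mathbf G$ to one copy. Multiplying block rows and block columns by invertible matrices, we may assume that $\mathbf G(x_j,w)=\mathbf G(x_j,a_j)=\mathbf I$ for all $j$. Put $\mathbf Y_{ji}=\mathbf G(x_j,b_i)$, so that $\mathbf Y_{ii}=\mathbf 0$. We may also assume that for each $i$, some $\mathbf Y_{ji}$ with $j\ne i$ equals $\mathbf I$.

The rows $x_j$ and columns $a_j$ form an identity matrix of size $\nu t$. Write the rank of the copy as $\nu t+\delta$. The Schur complement of this identity matrix has rank $\delta$. Hence, whenever a form $n$ vanishes at a vector $v$,
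\begin{equation}
\rk\sum_{j=1}^{\nu}\mathbf G(n,a_j)\mathbf G(x_j,v)\le\delta.\label{eq:schur}
\end{equation}
Take $n=x_j-x_l$, with invertible blocks $\mathbf A=\mathbf G(n,a_j)$ and $\mathbf B=\mathbf G(n,a_l)$. Apply~\eqref{eq:schur} to $w$ and to $b_i$, where $i\notin\{j,l\}$. Both $\mathbf A+\mathbf B$ and $\mathbf A\mathbf Y_{ji}+\mathbf B\mathbf Y_{li}$ have rank at most $\delta$. Since
\[
\mathbf A(\mathbf Y_{ji}-\mathbf Y_{li})=(\mathbf A\mathbf Y_{ji}+\mathbf B\mathbf Y_{li})-(\mathbf A+\mathbf B)\mathbf Y_{li},
\]
we get $\rk(\mathbf Y_{ji}-\mathbf I)\le2\delta$ for all $j\ne i$.

Now let $\mathbf F_j=\mathbf G(f,a_j)$ and $\mathbf S_i=\sum_{j\ne i}\mathbf F_j$. Apply~\eqref{eq:schur} to $f$ and $b_i$, and replace each $\mathbf Y_{ji}$ with $j\ne i$ by $\mathbf I$. This gives $\rk\mathbf S_i\le2\nu\delta$. Because $\nu-1=p$,
\[
p\mathbf F_1=(1-p)\mathbf S_1+\mathbf S_2+\cdots+\mathbf S_\nu.
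\]
The left side is invertible over $\mathbb K$, so $t\le2\nu^2\delta$. Each copy therefore has rank at least $\nu t+t/(2\nu^2)$. Summing over the $10\nu^2$ copies and using~\eqref{eq:rankG}, we obtain $\lambda(\Bf_0)\ge r_0+5$.

\subsection{Proof of~\eqref{eq:bad}}
Consider a code $X$ for $\Bf_{i+1}$, defined in~\eqref{eq:rec2}. Since the excess is zero, each of the $r_i+1$ messages indexed by $\Tc^{i+1}$ has length $\Ls$. Applying~\eqref{eq:span} to $\Wc_{i+1}$ gives
\[
H\big(X\big|X_{\Yc^{i+1}_0\cup\Yc^{i+1}_1}\big)\le H(X_{\Tc^{i+1}},\gs)\le(r_i+2)\Ls.
\]
By~\eqref{eq:double}, $\lambda(\Bf_{i+1})\ge2\lambda(\Bf_i)-r_i-2$. As $r_{i+1}=r_i+2$, this reads
\[
\lambda(\Bf_{i+1})-r_{i+1}-4\ge2\big(\lambda(\Bf_i)-r_i-4\big).
\]
The bracket on the right is at least $1$ for $i=0$. Hence $\lambda(\Bf_h)\ge2^h+r_h+4$.

The final family $\Bf$ contains $\Bf_h$ over $\Gc\cup\Yc_0$. By~\eqref{eq:restrict} and Lemma~\ref{lem:key},
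\[
\eta_{\qs}(\Zb)\ge\lambda(\Bf_h)-1\ge2^h=\Omega(D),
\]
with a constant that depends only on $p$.\hfill$\square$

\end{document}
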